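\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BI}{\mathcal{B}^{I}}
\newcommand{\BII}{\mathcal{B}^{II}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\So}{\mathcal{S}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\val}{val}

\title{\textbf{A Short Proof of the Almost Equivalence of\\ Zero-Sum Games and Conic Programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimou showed that, in reflexive Banach spaces, the minimax theorem for bilinear games on bases of convex cones is \emph{almost equivalent} to strong duality for conic programs. We give a short, self-contained proof of both directions, with the same hypotheses and conclusions. The harder direction comes from one family of games, obtained by bordering the constraint operator with the right-hand side, the objective and a real parameter. One value of the parameter gives strict feasibility, and another gives strong duality. The duality theorem under Slater's condition, which the original proof quotes in both directions, is derived along the way. A separation argument for Ville's alternative then makes every statement unconditional.
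\end{abstract}

\section{Introduction}

Let $A$ be a real matrix. Two players choose probability vectors $x$ and $y$, and the second pays $y^\top Ax$ to the first. The minimax theorem of von Neumann \cite{vN} states that
\[
\max_x\min_y\; y^\top Ax=\min_y\max_x\; y^\top Ax .
\]
It follows quickly from linear programming duality. Dantzig \cite{Dan} obtained the reverse implication up to one degenerate case, and complete proofs were given by Adler \cite{Adl} and von Stengel \cite{vS}.

Dimou \cite{Dim} replaced the simplices by bases of convex cones $C,K$ in reflexive Banach spaces, and the linear programs by the pair
\begin{align*}
(P)\qquad&\inf\,\{\ip cx:\ x\in C,\ Ax-b\in K^*\},\\
(D)\qquad&\sup\,\{\ip yb:\ y\in K,\ c-A^*y\in C^*\}.
\end{align*}
Such a pair can be feasible and still have a duality gap. The main result of \cite{Dim} is therefore an \emph{almost equivalence}, and it has two halves. Strong duality yields the value and the equilibria of every game with payoff $\ip y{Ax}$ on bases of $C$ and $K$. In return, the value and the equilibria of that game decide whether one program of a feasible pair is strictly feasible, and so give strong duality outside one exceptional case.

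\subsection{Contributions}

We reprove both halves in full (Theorems \ref{th:bases} and \ref{th:main}). The main step is to apply the minimax theorem to the bordered operator
\begin{equation}\label{eq:border}
A_r=\begin{pmatrix}A&-b\\-c&r\end{pmatrix},\qquad r\in\R .
\end{equation}
This produces one of three objects: a strictly feasible primal point of cost below $r$, a feasible dual point of value at least $r$, or a strategy of player $II$ in the original game that rules out strict feasibility of $(P)$. If there is no such strategy, then $r=\val(P)+1$ forces the first object and $r=\val(P)$ forces the second. These are the two conclusions we need.

The proof is simpler than that of \cite{Dim} in four respects.
\begin{enumerate}[(1)]
\item In \cite{Dim}, the passage from minimax to duality itself quotes the strong duality theorem under Slater's condition, first for an auxiliary pair of programs and then for $(P)$ and $(D)$. Here that theorem is a conclusion, and there is no auxiliary pair.
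\item Games of zero and non-zero value, which have separate lemmas in \cite{Dim}, are covered by one argument.
\item The passage from duality to minimax in \cite{Dim} uses eight intermediate programs, a notion of equivalence between programs, and two shifts of the payoff. We use one shift and check the equilibrium directly.
\item The theorem of Casini and Miglierina \cite{CM} on strictly positive functionals is no longer needed.
\end{enumerate}
We quote only textbook functional analysis. In particular, we take no minimax theorem, duality theorem or theorem of the alternative from the literature.

\subsection{Related work}

The theorems below are Dimou's, and the individual devices in their proofs are classical. Our contribution is to arrange them into a short proof. The bordered matrix with the optimal value in its corner goes back to Gale, Kuhn and Tucker \cite{GKT} for linear programs. Adjoining the objective to the constraints and applying a strict alternative is the usual way to obtain Lagrange multipliers; see Fan, Glicksberg and Hoffman \cite{FGH} and Mangasarian \cite{Man}. The separation proof of such alternatives is also standard. The shift and rescaling in Section \ref{sec:3} are those of the textbook reduction of a matrix game to a linear program, which \cite{Dim} also adapts. The link between minimax and the alternative of Ville \cite{Vil} appears in \cite{Adl,vS} for matrices and in \cite{Dim} for cones.

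One can also assemble the conclusions from three separate results: a general minimax theorem such as Fan's \cite{Fan}, the Slater duality theorem, and a description of strict feasibility by recession directions. For the last of these in finite dimensions, see \cite{AGKS,LSZ,TH}. That route needs a proof of each of the three, and it does not derive minimax and duality from one another. Here Lemma \ref{lem:three} gives the second and third together, and the first follows by rescaling.

Another line of work modifies Dantzig's skew-symmetric game. Adler and von Stengel \cite{AvS} have recently simplified the reductions of \cite{BR,vS} for linear programs. Elliott, Ickstadt, Theobald and Tsigaridas \cite{EITT}, building on \cite{ITT}, treat semidefinite programs by means of a bound on the solutions of an auxiliary program. These finite-dimensional reductions recover optimal pairs or certificates of infeasibility. The theorem considered here concerns strict feasibility, and it allows one of the two optima to be unattained.

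\subsection{Structure of the paper}

Section \ref{sec:2} fixes the setting and names three assertions: strong duality (SD), minimax (MM) and Ville's alternative (V). Section \ref{sec:3} proves $\text{(SD)}\Rightarrow\text{(MM)}$. Section \ref{sec:4} proves $\text{(MM)}\Rightarrow\text{(V)}\Rightarrow\text{(SD)}$ together with the criterion for strict feasibility, and then proves (V) outright. Section \ref{sec:5} raises a question.

\section{Preliminaries and notation}\label{sec:2}

Let $X,Y$ be real reflexive Banach spaces. Let $C\subseteq X$ and $K\subseteq Y$ be non-zero closed convex cones whose dual cones
\[
C^*=\{w\in X^*:\ip wx\ge0\ \ \forall x\in C\},\qquad
K^*=\{z\in Y^*:\ip yz\ge0\ \ \forall y\in K\}
\]
have non-empty norm interiors. Fix $\alpha\in\intr C^*$, $\beta\in\intr K^*$, $c\in X^*$ and $b\in Y^*$. Let $A:X\to Y^*$ be a bounded linear operator, with adjoint $A^*:Y\to X^*$ given by $\ip{A^*y}x=\ip y{Ax}$. We call such data \emph{admissible}.

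This is the setting of \cite[Sections 3.2 and 4]{Dim}. There the cones are non-zero because strategy sets must be non-empty. Also, $A$ is only required to have an adjoint, which is the same as boundedness by the closed graph theorem.

We use three standard consequences of the Hahn--Banach theorem \cite[Chapter 1]{Bre}:
\begin{enumerate}[(H1)]
\item $\|x\|=\sup\{\ip hx:h\in X^*,\ \|h\|\le1\}$.
\item If a non-empty open convex subset of a normed space does not contain $0$, then some continuous linear functional is positive on it.
\item The closed convex cone $K$ equals $\{y\in Y:\ip yz\ge0\ \forall z\in K^*\}$.
\end{enumerate}

\subsection{Conic linear programming}

We write $\Fe(\cdot)$, $\val(\cdot)$ and $\So(\cdot)$ for the feasible set, the optimal value and the set of optimal solutions of a program. The pair $(P),(D)$ is \emph{feasible} if both feasible sets are non-empty. A point $x\in C$ is \emph{strictly feasible} if $Ax-b\in\intr K^*$, and a point $y\in K$ is strictly feasible if $c-A^*y\in\intr C^*$. A program is strictly feasible if it has such a point.

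All $x\in\Fe(P)$ and $y\in\Fe(D)$ satisfy the weak duality inequalities
\begin{equation}\label{eq:weak}
0\le\ip y{Ax-b}\le\ip cx-\ip yb .
\end{equation}
So a feasible pair has finite values with $\val(D)\le\val(P)$. The strong duality theorem used in \cite{Dim} is the following assertion, made for all admissible data.
\begin{description}
\item[(SD)] If $(P)$ is strictly feasible and $(D)$ is feasible, then $\val(P)=\val(D)$ and $\So(D)$ is non-empty, convex and bounded.
\end{description}

\subsection{Two-player zero-sum games}

Given non-empty sets $S\subseteq X$ and $T\subseteq Y$, player $I$ picks $x\in S$, player $II$ picks $y\in T$, and $II$ pays $u(x,y)=\ip y{Ax}$ to $I$. Always
\[
\underline v:=\sup_{x\in S}\inf_{y\in T}u(x,y)\ \le\ \inf_{y\in T}\sup_{x\in S}u(x,y)=:\overline v .
\]
If the two sides agree, their common value $v$ is the \emph{value} of the game. The sets of \emph{optimal strategies} are then
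\[
\BI=\{x\in S:u(x,y)\ge v\ \ \forall y\in T\},\qquad
\BII=\{y\in T:u(x,y)\le v\ \ \forall x\in S\},
\]
and $\BI\times\BII$ is the set of Nash equilibria.

\subsection{Bases of convex cones}

Except in Section \ref{sec:leveled}, the strategy sets are the \emph{bases}
\[
S=\{x\in C:\ip\alpha x=1\},\qquad T=\{y\in K:\ip y\beta=1\},
\]
and the game is denoted by $G=(\alpha,\beta,A)$.

\begin{lemma}\label{lem:cone}
Let $w\in X^*$ and $\rho\in\R$.
\begin{enumerate}[(a)]
\item $w\in\intr C^*$ if and only if there is $\varepsilon>0$ with $\ip wx\ge\varepsilon\|x\|$ for all $x\in C$. In particular, $C^*+\intr C^*\subseteq\intr C^*$.
\item $S$ is non-empty, convex and bounded. Moreover, $\ip wx\ge\rho$ for all $x\in S$ if and only if $w-\rho\alpha\in C^*$.
\end{enumerate}
The same statements hold for $K$, $\beta$ and $T$.
\end{lemma}

\begin{proof}
By (H1), $\inf_{\|h\|\le\varepsilon}\ip{w+h}x=\ip wx-\varepsilon\|x\|$. So the inequality in (a) says exactly that $C^*$ contains the closed $\varepsilon$-ball around $w$. Applied to $\alpha$, part (a) shows that $S$ is bounded and that every non-zero point of $C$ is a positive multiple of a point of $S$. This gives (b).
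\end{proof}

The other two assertions are again made for all admissible data.
\begin{description}
\item[(MM)] The game $G=(\alpha,\beta,A)$ has a value, and $\BI\times\BII$ is non-empty, convex and bounded.
\item[(V)] Either $Ax\in\intr K^*$ for some $x\in C$, or $-A^*y\in C^*$ for some $y\in K\setminus\{0\}$.
\end{description}
The bases are closed, bounded and convex, hence weakly compact. So the inner extrema are attained, and (MM) gives $\max_S\min_Tu=\min_T\max_Su$. We make no other use of compactness.

Finally, the substitution
\begin{equation}\label{eq:sym}
(X,C,\alpha;\ Y,K,\beta;\ A,b,c)\ \longmapsto\ (Y,K,\beta;\ X,C,\alpha;\ -A^*,-c,-b)
\end{equation}
preserves admissibility. It exchanges $(P)$ and $(D)$ and negates their objectives. It also exchanges the two players and negates the payoff. We refer to it as \emph{symmetry}.

\section{Strong Duality gives the Minimax Theorem}\label{sec:3}

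\subsection{Games on cone-leveled sets}\label{sec:leveled}

The first step is algebraic, so we give it in the generality of \cite[Theorem 3.1]{Dim}. In this subsection only, $C$ and $K$ may be any convex cones in paired vector spaces, $\alpha$ and $\beta$ any functionals, and $A$ any linear operator with an adjoint. The strategy sets are
\[
S=\{x\in C:\ip\alpha x\in H\},\qquad T=\{y\in K:\ip y\beta\in Q\},
\]
where $1\in H\subseteq(0,1]$ and $1\in Q\subseteq[1,\infty)$. Bases correspond to $H=Q=\{1\}$.

\begin{theorem}\label{th:leveled}
Take $b=\beta$ and $c=\alpha$, and suppose that $\val(P)=\val(D)=V\in(0,\infty)$. Then the game has value $1/V$, and $V^{-1}\So(P)\subseteq\BI$ and $V^{-1}\So(D)\subseteq\BII$.
\end{theorem}

\begin{proof}
Let $x\in\Fe(P)$ and $y\in\Fe(D)$ have positive objective values $a=\ip\alpha x$ and $d=\ip y\beta$. Then $x/a\in S$ and $y/d\in T$. For all $y'\in T$ and $x'\in S$, feasibility gives
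\[
u(x/a,y')\ge\frac{\ip{y'}\beta}a\ge\frac1a,\qquad
u(x',y/d)\le\frac{\ip\alpha{x'}}d\le\frac1d .
\]
Hence $1/a\le\underline v\le\overline v\le1/d$. Letting $a$ and $d$ tend to $V$ gives the value. Taking $a=V$ or $d=V$ gives the two inclusions.
\end{proof}

\subsection{Games on bases of convex cones}

\begin{theorem}[Minimax theorem for bases]\label{th:bases}
\textup{(SD)} implies \textup{(MM)}. More precisely, choose $\kappa\in\R$ with $u+\kappa\ge1$ on $S\times T$. Let $(P'),(D')$ be the pair with $b=\beta$, $c=\alpha$ and operator $Bx=Ax+\kappa\ip\alpha x\beta$. Then these programs have a common value $V>0$, and
\[
v=V^{-1}-\kappa,\qquad \BI=V^{-1}\So(P'),\qquad \BII=V^{-1}\So(D').
\]
\end{theorem}

\begin{proof}
Such a $\kappa$ exists because $S$, $T$ and $A$ are bounded. On $S\times T$ we have $\ip y{Bx}=u(x,y)+\kappa$. So replacing $A$ by $B$ adds $\kappa$ to the lower and upper values and leaves the optimal strategies unchanged.

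For $x\in S$, Lemma \ref{lem:cone} gives $Bx-\beta\in K^*$, and so $B(2x)-\beta=2(Bx-\beta)+\beta\in\intr K^*$. Thus $2x$ is strictly feasible for $(P')$. The point $0$ is strictly feasible for $(D')$. By (SD) and symmetry, both programs attain a common value $V$. Since $0\notin\Fe(P')$ and $\alpha$ is positive on $C\setminus\{0\}$, we have $V>0$.

Theorem \ref{th:leveled} now gives the formula for $v$ and the inclusions $\supseteq$. In particular $\BI$ and $\BII$ are non-empty. By their definition they are convex subsets of the bounded sets $S$ and $T$. Conversely, let $x\in\BI$ and $y\in\BII$. Then $Bx-\beta/V\in K^*$ and $\alpha/V-B^*y\in C^*$ by Lemma \ref{lem:cone}(b). So $Vx$ and $Vy$ are feasible with objective value $V$.
\end{proof}

\section{The Minimax Theorem gives Strong Duality outside one case}\label{sec:4}

Put $c^\perp=\{x\in X:\ip cx=0\}$ and $b^\perp=\{y\in Y:\ip yb=0\}$. Parts (i)--(iii) below are \cite[Theorem 4.1]{Dim}, with its first two cases regrouped to show which program is strictly feasible.

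\begin{theorem}\label{th:main}
\textup{(MM)} implies \textup{(SD)}. It also implies the following for every feasible pair $(P),(D)$ and every game $G=(\alpha,\beta,A)$, with value $v$.
\begin{enumerate}[(i)]
\item If $v>0$, or if $v=0$ and $\BII\cap b^\perp=\emptyset$, then $(P)$ is strictly feasible, $\val(P)=\val(D)$, and $\So(D)$ is non-empty, convex and bounded.
\item If $v<0$, or if $v=0$ and $\BI\cap c^\perp=\emptyset$, then $(D)$ is strictly feasible, $\val(P)=\val(D)$, and $\So(P)$ is non-empty, convex and bounded.
\item If $v=0$ and both $\BI\cap c^\perp$ and $\BII\cap b^\perp$ are non-empty, then neither program is strictly feasible. If these two sets also meet $\Fe(P)$ and $\Fe(D)$ respectively, then $\val(P)=\val(D)=0$, and both $\BI\cap\So(P)$ and $\BII\cap\So(D)$ are non-empty.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas, which assume only (V). They involve the set
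\[
N=\{y\in T:-A^*y\in C^*\}=\{y\in T:u(x,y)\le0\ \ \forall x\in S\}
\]
of strategies with which player $II$ cannot lose.

\begin{lemma}\label{lem:three}
Assume \textup{(V)}. For every $r\in\R$, at least one of the following holds:
\begin{enumerate}[(a)]
\item $(P)$ has a strictly feasible point $x$ with $\ip cx<r$;
\item $(D)$ has a feasible point $y$ with $\ip yb\ge r$;
\item some $y\in N$ has $\ip yb\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cones $C\times\R_+$ and $K\times\R_+$ are admissible, with duals $C^*\times\R_+$ and $K^*\times\R_+$. Apply (V) to these cones and the operator \eqref{eq:border}, for which
\[
A_r(x,t)=\bigl(Ax-tb,\ rt-\ip cx\bigr),\qquad
-A_r^*(y,s)=\bigl(sc-A^*y,\ \ip yb-rs\bigr).
\]
The first alternative gives $x\in C$ and $t\ge0$ with $Ax-tb\in\intr K^*$ and $\ip cx<rt$. Both conditions survive a small increase of $t$, so we may assume $t>0$. Then $x/t$ satisfies (a).

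The second alternative gives a non-zero $(y,s)\in K\times\R_+$ with $sc-A^*y\in C^*$ and $\ip yb\ge rs$. If $s>0$, then $y/s$ satisfies (b). If $s=0$, then $y\ne0$ and $y/\ip y\beta$ satisfies (c).
\end{proof}

\begin{lemma}\label{lem:key}
Assume \textup{(V)}, and let the pair $(P),(D)$ be feasible. Then $(P)$ is strictly feasible if and only if $N\cap b^\perp=\emptyset$. In that case $\val(P)=\val(D)$, and $\So(D)$ is non-empty, convex and bounded. In particular, \textup{(V)} implies \textup{(SD)}.
\end{lemma}

\begin{proof}
For $x\in\Fe(P)$ and $y\in N$ we have $\ip y{Ax}\le0$, and therefore
\begin{equation}\label{eq:sign}
\ip yb\le-\ip y{Ax-b}\le0 .
\end{equation}
If $x$ is strictly feasible, the last inequality is strict by Lemma \ref{lem:cone}(a), so $N\cap b^\perp=\emptyset$.

Conversely, suppose that $N\cap b^\perp=\emptyset$. Then \eqref{eq:sign} excludes case (c) of Lemma \ref{lem:three}. Let $p=\val(P)$, which is finite.
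\begin{itemize}
\item For $r=p+1$, weak duality excludes (b). So (a) holds, and $(P)$ has a strictly feasible point $x_0$.
\item For $r=p$, the definition of $p$ excludes (a). So (b) holds, and by weak duality $\val(D)=p$ is attained.
\end{itemize}
The set $\So(D)=\{y\in\Fe(D):\ip yb=p\}$ is convex. By Lemma \ref{lem:cone}(a) and \eqref{eq:weak}, there is $\varepsilon>0$ such that all its points satisfy
\[
\varepsilon\|y\|\le\ip y{Ax_0-b}\le\ip c{x_0}-p .
\]
Hence it is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
First, (MM) implies (V). Indeed, by Lemma \ref{lem:cone}(b), optimal strategies $x,y$ satisfy $Ax-v\beta\in K^*$ and $v\alpha-A^*y\in C^*$. Thus $Ax\in\intr K^*$ if $v>0$, and $-A^*y\in C^*$ if $v\le0$. So Lemma \ref{lem:key} applies, and (SD) follows.

By the definitions of the value and of optimal strategies,
\[
N=\emptyset\quad\text{if }v>0,\qquad\qquad N=\BII\quad\text{if }v=0 .
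\]
Lemma \ref{lem:key} therefore gives (i), and shows that $(P)$ is not strictly feasible in case (iii). Symmetry gives (ii), and shows that $(D)$ is not strictly feasible in case (iii).

Finally, let $x\in\BI\cap c^\perp\cap\Fe(P)$ and $y\in\BII\cap b^\perp\cap\Fe(D)$. Then
\[
0=\ip yb\le\val(D)\le\val(P)\le\ip cx=0,
\]
so both values are zero and both points are optimal.
\end{proof}

The exceptional case cannot be removed, as the following example from \cite{Dim} shows.

\begin{example}
Let $C$ be the cone of positive semidefinite $3\times3$ matrices and let $K=\R^2_+$. Put $Ax=(x_{33}-2x_{12},\,-x_{22})$, $b=(1,0)$ and $\ip cx=x_{22}+x_{33}$. Primal feasibility forces $x_{22}=0$, hence $x_{12}=0$ and $x_{33}\ge1$. So $\val(P)=1$, attained at $\operatorname{diag}(0,0,1)$. The matrix $c-A^*y$ has first row $(0,y_1,0)$, so dual feasibility forces $y_1=0$. So $\val(D)=0$, attained at $y=0$.
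\end{example}

\subsection{Ville's theorem of the alternative}

So far we have shown that each of the three assertions proves the others. It remains to prove one of them.

\begin{theorem}\label{th:ville}
Assertion \textup{(V)} is true, and its two alternatives exclude each other. Consequently \textup{(SD)}, \textup{(MM)} and all the conclusions of Theorems \ref{th:bases} and \ref{th:main} hold unconditionally.
\end{theorem}

\begin{proof}
If both alternatives held, we would have $0<\ip y{Ax}=\ip{A^*y}x\le0$.

Suppose the first alternative fails. Then the non-empty open convex set $\intr K^*-A(C)\subseteq Y^*$ does not contain $0$. By (H2) and reflexivity, some $y\in Y$ is positive on this set, and in particular $y\ne0$. Thus $\ip y{z+\delta\beta-Ax}>0$ for all $z\in K^*$, $x\in C$ and $\delta>0$. Letting $\delta\to0$ gives
\[
\ip yz\ge\ip{A^*y}x\qquad\text{for all }z\in K^*,\ x\in C .
\]
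Taking $x=0$ gives $y\in K$ by (H3), and taking $z=0$ gives $-A^*y\in C^*$. This proves (V).

Now Lemma \ref{lem:key} gives (SD), Theorem \ref{th:bases} gives (MM), and Theorem \ref{th:main} applies.
\end{proof}

By symmetry, exactly one of the following also holds: $-A^*y\in\intr C^*$ for some $y\in K$, or $Ax\in K^*$ for some $x\in C\setminus\{0\}$. The cycle
\[
\text{(V)}\ \Longrightarrow\ \text{(SD)}\ \Longrightarrow\ \text{(MM)}\ \Longrightarrow\ \text{(V)}
\]
therefore also recovers Dimou's equivalence between the minimax theorem and the generalized theorem of Ville.

\section{Future directions}\label{sec:5}

The games used in Lemma \ref{lem:key} contain the unknown number $\val(P)$. This does no harm in a proof, but it means that they are not an algorithmic reduction of a conic program to a single game. Such reductions exist for linear programs \cite{AvS} and, under a constraint qualification, for semidefinite programs \cite{EITT}. Both rely on a priori bounds on solutions. It would be interesting to know which infinite-dimensional cones admit bounds of this kind.

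\end{document}
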